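# ERROR-FEEDBACK CLIPPING BEYOND QUADRATIC GROWTH: CYCLES, DIVERGENCE, AND A SHARP MEMORY THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On a globally $L$-smooth objective, error-feedback clipping with step size $\eta<2/L$ recovers from any isolated outlier. Clipping, however, is often used because the objective is not globally smooth. Does recovery extend to that setting? We show that it does not. Start the uncapped method at a minimizer, with any constant step size and any clipping threshold $c$, and corrupt one gradient. On every even, convex, differentiable scalar objective with $f'(x)/x\to\infty$, a set of outlier magnitudes of density one produces a permanent cycle. For every $p>2$, we give one convex objective of growth $|x|^p$ on which a set of density one produces unbounded loss, with running maximum of order $t^{p/2}$. We then determine how much memory is safe in this experiment on convex $(L_0,L_1)$-smooth objectives, in any dimension. As $\eta\to0$, the largest residual cap that guarantees recovery is asymptotic to $2\log(1/\eta)/(cL_1^2\eta^2)$. The constant 2 is sharp.

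## 1 INTRODUCTION

Clipping stabilizes gradient descent on steep objectives. Error feedback saves what clipping removes and applies it later. Their combination is the recursion

$$u_t=\mathrm{clip}_c(g_t+e_t),\qquad x_{t+1}=x_t-\eta u_t,\qquad e_{t+1}=g_t+e_t-u_t. \tag{1}$$

Is this method still stable on the steep objectives that motivate clipping?

Anonymous (2026) tests (1) by starting at a minimizer, corrupting one gradient, and using exact gradients afterward. On a scalar quadratic, an outlier of size $A$ produces a loss spike asymptotic to $\eta cA$. On any lower-bounded $L$-smooth objective with $\eta<2/L$, the spike is transient, with or without a cap on the stored residual. That work lists global smoothness among the boundaries of its analysis. It is natural to hope that a weaker condition would suffice, as it does for ordinary clipping.

We show that recovery fails for every growth exponent above two. Fix $p>2$, and let $f(x)=x^p/p$ for $x\ge0$ and $f(x)=|2x|^p/p$ for $x<0$. For every $\eta,c>0$, and for all outlier magnitudes outside a set of density zero, the same test gives

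$$\max_{s\le t}f(x_s)\sim\frac1p\left(\frac{4\eta^2c^2t}{3}\right)^{p/2}\qquad(t\to\infty). \tag{2}$$

Ordinary clipping with a small step size recovers from every outlier on this objective.

There are three main results. First, an exact formula for one excursion shows that most large outliers cause permanent cycles on even convex scalar objectives of superquadratic growth. Second, an asymmetric objective turns these cycles into the growth (2). Third, on convex $(L_0,L_1)$-smooth objectives we identify the largest safe residual cap as $\eta\to0$, including its leading constant. The safe range is larger, by a factor $\log(1/\eta)$, than the range obtained from the smoothness constant of a sublevel set.

**Scope.** We treat one aggregate gradient, Euclidean clipping, and a constant step size. The counterexamples are scalar, and the positive result is independent of dimension. Momentum and persistent noise are not considered.

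## 2 RELATED WORK

**Clipping with residual feedback.** Elesedy and Hutter (2023) study (1) as U-Clip. Their regret bounds assume bounded gradients and a threshold above the mean gradient. The closest work is Anonymous (2026), from which we take the single-outlier experiment, the capped recursion, and the energy $f-f_\star+\eta c\|e\|$. Its guarantees require a global Lipschitz constant for the gradient.

**Generalized smoothness.** Zhang et al. (2020) introduce $(L_0,L_1)$-smoothness to explain the benefit of clipping. Mai and Johansson (2021) prove stability of clipped methods under rapid growth, and Vankov et al. (2024) give the descent inequality used here. Khirirat et al. (2024) prove convergence of normalized EF21 under generalized smoothness. EF21 tracks a gradient estimate and has a different state recursion from (1).

**Counterexamples and resonance.** Berg Thomsen et al. (2026) exhibit cycles of distributed error feedback under heterogeneity. Smirnova and Kravatskiy (2026) show that EF21-SignMuon can diverge on smooth matrix objectives. Our examples use one worker and one convex variable. Their mechanism is related to resonant energy growth in discontinuous area-preserving maps (De Simoi and Dolgopyat, 2012; Arnold and Zharnitsky, 2015). On quadratics, the saturated recursion resembles a second-order sigma-delta modulator, whose limit cycles are classical (Hein and Zakhor, 1993).

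**Lyapunov corrections.** Our positive result adds a position-residual cross term to the energy. Such terms are familiar from hypocoercivity (Villani, 2009) and from virtual-iterate analyses of error feedback (Karimireddy et al., 2019). We build ours from a Moreau envelope, a potential also used by Davis and Drusvyatskiy (2019).

## 3 SETUP AND THE EXCURSION MAP

Let $\mathrm{clip}_c$ be projection onto the Euclidean ball of radius $c$. For a residual cap $B\in[0,\infty]$, the method is

$$\begin{aligned}v_t&=g_t+e_t,& u_t&=\mathrm{clip}_c(v_t),& x_{t+1}&=x_t-\eta u_t,\\ e_{t+1}&=\mathrm{clip}_B(v_t-u_t),& d_t&=v_t-u_t-e_{t+1}.\end{aligned} \tag{3}$$

The case $B=\infty$ is (1), and $B=0$ is ordinary clipping.

In the *single-outlier experiment*, $e_0=0$, the input $g_0$ is arbitrary, and $g_t=\nabla f(x_t)$ for $t\ge1$. Unless stated otherwise, $x_0$ is a minimizer. In one dimension we write $g_0=A>0$. The method *recovers* if $e_t=0$ for all large $t$ and $\nabla f(x_t)\to0$. A set $X\subset(0,\infty)$ has *density one* if $|X\cap[0,Z]|/Z\to1$, where $|\cdot|$ is Lebesgue measure.

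Let $f:\mathbb R\to\mathbb R$ be convex, differentiable, and minimized at zero, and let $|x_0|<\eta c$. For integers $j\ge0$ and $n\ge1$, define

$$q_\pm(j)=\pm\frac{f'(x_0\pm j\eta c)}{c},\qquad G_\pm(n)=\sum_{j=1}^nq_\pm(j),\qquad G_\pm(0)=0,$$

$$S_\pm(n)=\sum_{j=1}^n\big(q_\pm(j)+q_\pm(j-1)\big),\qquad J_\pm(n)=\big[G_\pm(n-1)+n,\ G_\pm(n)+n-1\big].$$

Each $q_\pm$ is nondecreasing, and is nonnegative for $j\ge1$.

**Lemma 1 (One excursion).** *Let $B=\infty$, and use exact gradients after time $t$. Suppose that $x_t=x_0$ and $v_t=\mp cz$, where $z\in J_\pm(n)$ and*

$$z':=S_\pm(n)-z\ge1. \tag{4}$$

*Then the method takes $n$ steps of size $\eta c$ in direction $\pm$, followed by $n$ such steps back, and $v_{t+2n}=\pm cz'$. Throughout the excursion, $|v|\le c\max\{z,z'+n\}$.*

*Proof.* By reflection it suffices to treat the upper sign. After $j$ saturated outward steps, $v/c=-z+j+G_+(j)$, which increases with $j$. The condition $z\in J_+(n)$ says exactly that this value is at most $-1$ for $j=n-1$ and at least $1$ for $j=n$. The method therefore turns at depth $n$.

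The $k$th saturated return step changes $v/c$ by $q_+(n-k)-1$. These increments are nonincreasing, so the resulting sequence is concave in $k$. Its first value is at least $1$, and its last value is $z'\ge1$. All its values are therefore at least $1$, and every return step is saturated. Each return increment except possibly the last is at least $-1$. The last is $q_+(0)-1$, so the same holds for it when $x_0\ge 0$, and $v/c\le z'+n$ follows. For $x_0<0$ the argument gives only $v/c\le z'+n+|q_+(0)|$. □

The size bound in Lemma 1 is thus proved, and is to be read, for $x_0=0$ only. That is the only case in which we use it. The excursion formula holds for all $|x_0|<\eta c$.

An excursion acts on $z$ as a reflection. Consecutive nonempty intervals $J_\pm(n)$ are separated by *gaps* of length 2, which correspond to an unsaturated step. When $x_0=0$, the reflection maps $J_\pm(n)$ isometrically onto

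$$\big[G_\pm(n-1)-(n-1),\ G_\pm(n)-n\big]. \tag{5}$$

These images have disjoint interiors, so the excursion map preserves length.

## 4 PERMANENT CYCLES FROM ONE OUTLIER

For an even objective and $x_0=0$, the two directions agree and we omit the subscripts.

**Theorem 2 (Most large outliers never decay).** *Let $f$ be even, convex, and differentiable, let $\eta,c>0$, and take $x_0=0$.*

*(a) Suppose $\eta f'(x)\ge2x$ at $x=n\eta c$, for an integer $n\ge1$. If*

$$A/c\in P_n:=\big[G(n-1)+n,\ G(n)-n\big]\qquad\text{and}\qquad B\ge cG(n),$$

*then the single-outlier trajectory has period $4n$ and attains the loss $f(n\eta c)$ in every period.*

*(b) If $f'(x)/x\to\infty$ and $B=\infty$, the magnitudes $A$ that produce such a cycle have density one.*

*Proof.* The hypothesis in (a) is $q(n)\ge2n$, so $P_n$ is nonempty. This interval lies in $J(n)$ and is symmetric about $S(n)/2$. Lemma 1 therefore applies twice, sending $z=A/c$ to $S(n)-z$ and then back to $z$. The state $(x,v)$ repeats after $4n$ steps. Since $|v|\le cG(n)$ throughout, the cap is never active.

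For (b), the set $P_j$ omits length at most $2j$ from $[G(j-1),G(j)]$. If $G(n-1)\le Z\le G(n)$, the omitted proportion of $[0,Z]$ is at most $n(n+1)/G(n-1)$. This tends to zero because $q(j)/j\to\infty$. □

The condition in (a) says that an *unclipped* gradient step from $x$ fails to reduce $|x|$. Residual feedback thus restores an instability that clipping had removed. Part (b) applies to $x^4$ and $\cosh x$. It extends to the radial objective $f(\|x\|)$ and any outlier direction, because the trajectory stays on one line.

## 5 UNBOUNDED LOSS FROM ONE OUTLIER

On an even objective, the two reflections cancel. On an asymmetric objective, they can add energy in every round. Define

$$f_p(x)=\begin{cases}x^p/p,&x\ge0,\\ |2x|^p/p,&x<0.\end{cases} \tag{6}$$

**Theorem 3 (Divergence after most large outliers).** *Fix $p>2$ and any $\eta,c>0$. Run the single-outlier experiment on $f_p$ with $B=\infty$. There is a set $X$ with $|X\cap[0,Z]|=O(Z^{2/p})$ as $Z\to\infty$ such that every $A\notin X$ gives (2). For the same magnitudes, the averaged iterate diverges:*

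$$\frac1t\sum_{s<t}x_s\sim\eta c\sqrt{t/27}.$$

The objective depends on neither $\eta$ nor $c$. The restriction $p>2$ is necessary: $f_2$ is $4$-smooth, so the method recovers on it whenever $\eta<1/2$ (Anonymous, 2026, Corollary 3).

**Proof mechanism.** At large depth, a left excursion of depth $m$ that avoids a gap is followed by a right excursion of depth $2m-1$, $2m$, or $2m+1$. The last case occupies about a quarter of $J_-(m)$ and leads to the same case at depth $m+1$. These orbits climb forever. In the other two cases, $z$ decreases until it joins a climbing orbit, meets a gap, or becomes small. Length preservation shows that the last two outcomes are rare. Appendix A contains the proof.

The factor 2 in (6) creates a resonance, and Theorem 2 uses an exact starting point. The next result shows that failure can also persist under perturbations of the initial data.

**Proposition 4 (An open set of divergent initial data).** *Let $f(x)=\cosh x$ and $B=\infty$. For every $\eta,c>0$, there is a nonempty open set of pairs $(x_0,A)$, with $0<x_0<\eta c$, for which the single-outlier trajectory has unbounded loss.*

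The proof is in Appendix B.

## 6 A SHARP THRESHOLD FOR CAPPED MEMORY

Fix $L_0,L_1,c>0$. Let $\mathcal F$ contain all convex $C^2$ functions, in all finite dimensions, that attain their minimum $f_\star$ and satisfy

$$\|\nabla^2f(x)\|\le L_0+L_1\|\nabla f(x)\|\qquad\text{for all }x.$$

The objectives $f_p$, $|x|^p$ with $p>2$, and $\cosh x$ belong to $\mathcal F$ for suitable constants. Put

$$\mathcal V_t=f(x_t)-f_\star+\eta c\|e_t\|,\qquad E_\eta=\frac{2\log(1/\eta)}{\eta L_1^2},\qquad A_\eta=\frac{E_\eta}{\eta c}. \tag{7}$$

**Theorem 5 (Sharp energy threshold).** *For each $\varepsilon\in(0,1)$ there is $\eta_0=\eta_0(\varepsilon,L_0,L_1,c)>0$ such that the following hold for $0<\eta\le\eta_0$.*

*(a) Let $f\in\mathcal F$ and $B\in[0,\infty]$, and use exact gradients. From any state with $\mathcal V_0\le(1-\varepsilon)E_\eta$, the method recovers, and*

$$\sup_t\mathcal V_t\le(1+\varepsilon)\mathcal V_0,\qquad\sum_{t\ge0}\|u_t\|^2\le\frac{8\mathcal V_0}{\varepsilon\eta}. \tag{8}$$

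*(b) On $f(x)=L_0(\cosh(L_1x)-1)/L_1^2\in\mathcal F$, an interval of outliers $A\le(1+\varepsilon)A_\eta$ produces permanent cycles for every cap $B\ge(1+\varepsilon)A_\eta$. These trajectories have $\mathcal V_1\le(1+\varepsilon)E_\eta$.*

**Corollary 6 (Largest safe cap).** *For fixed $\varepsilon\in(0,1)$ and sufficiently small $\eta$, the single-outlier experiment recovers on every $f\in\mathcal F$ whenever*

$$\min\{\|g_0\|,B\}\le(1-\varepsilon)\,\frac{2\log(1/\eta)}{cL_1^2\eta^2}.$$

*The statement is false with $1+\varepsilon$ in place of $1-\varepsilon$.*

*Proof.* By (11) below, the first step gives $\mathcal V_1\le O(\eta^2)+\eta c\min\{\|g_0\|,B\}$. This is at most $(1-\varepsilon/2)E_\eta$ for small $\eta$. Apply Theorem 5(a) from time one. Part (b) gives the converse. □

Taking $B=0$ shows that ordinary clipping with a small step size recovers from every outlier on $\mathcal F$. For a large cap, solving $A_\eta=B$ gives the critical step size $\eta\sim L_1^{-1}\sqrt{\log B/(cB)}$.

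**Proof mechanism.** The objective in (b) satisfies $f''=L_0+L_1^2f$. Requiring $\eta f''<2$ on a sublevel set would therefore restrict the energy to less than $2/(\eta L_1^2)$. Theorem 5 permits $\log(1/\eta)$ times as much, so it must allow steps at which the local smoothness condition fails.

Under generalized smoothness, a gradient of order $1/\eta$ can only occur at distance about $\log(1/\eta)/L_1$ or more from points with small gradient. Such a gradient quickly changes the inner product between position and residual. Adding this inner product to the energy compensates for the steps with large curvature. Measuring position from a proximal point keeps the correction small even when sublevel sets are unbounded. Appendix C gives the details.

## 7 WORKED EXAMPLES

Take $\eta=0.1$, $c=1$, $B=\infty$, and $A=10^5$. For these parameters, Anonymous (2026) reports a transient peak of $9856.08$ on $x^2/2$. The values below come from our formulas, without simulation.

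**A cycle.** On $x^4/4$, we have $G(n)=n^2(n+1)^2/4000$ and $P_{141}=[97557.9,\ 100079.121]$. The trajectory has period 564 and returns forever to the loss $14.1^4/4\approx9881.35$.

**A divergent orbit.** On $f_4$, the outlier lies in the climbing interval $U_{71}=[98874.6,\ 100107.367]$ of Appendix A. The two margins in (10) equal $(6m^2+6m+1)/1000-1$ and $6(m+1)^2/1000-2$, which are positive for all $m\ge71$. The turning points are $-7.1,\ 14.3,\ -7.2,\ 14.5,\ldots$

## 8 DISCUSSION AND LIMITATIONS

Under global smoothness and $\eta<2/L$, recovery holds for every residual cap. Under convex $(L_0,L_1)$-smoothness, a finite cap is necessary for a recovery guarantee that covers all outliers, and Corollary 6 gives its sharp size.

The density-one statements concern even objectives and the family (6), started at the minimizer. We do not describe typical behavior on an arbitrary asymmetric objective. The counterexample trajectories pass through $x_0$ after each excursion, so they do not contradict best-iterate guarantees. For a finite cap above the threshold, we prove cycling and make no claim of unbounded loss. Theorem 5 is asymptotic in $\eta$ and uses convexity. The nonconvex threshold and decreasing step sizes remain open.

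## AI USE STATEMENT

An AI system developed the results and wrote this paper. The proofs have not been machine-checked.

## A PROOF OF THE DIVERGENCE THEOREM

Constants in this appendix may depend on $p$, $\eta$, and $c$. Put $q(s)=\eta^{p-1}c^{p-2}s^{p-1}$. Then $q_+(n)=q(n)$ and $q_-(m)=2q(2m)$. Write $G=G_+$ and $S=S_+$. We work with $m\ge m_0$, where $m_0$ is large enough for the finitely many asymptotic comparisons below.

**Comparing the two sides.** Summing the definitions gives

$$\delta_m:=S_-(m)-S(2m)=\sum_{j=1}^m\big[q(2j)-2q(2j-1)+q(2j-2)\big].$$

The $j$th term is asymptotic to $q''(2j)$. Since $p>2$,

$$\delta_m\sim\tfrac12q'(2m)\to\infty,\qquad\delta_m=o(q(2m)),\qquad m=o(q(2m)).$$

The identity $S_\pm(n)=2G_\pm(n)-q_\pm(n)$ then yields

$$G_-(m)=G(2m)+\tfrac12q(2m)+\tfrac12\delta_m,\qquad G_-(m-1)=G(2m)-\tfrac32q(2m)+\tfrac12\delta_m.$$

Take $z\in J_-(m)$ and $z'=S_-(m)-z$. By (5) and these formulas,

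$$G(2m-2)+2m-1\le z'\le G(2m+1).$$

Thus $z'$ lies either in one of two gaps or in $J_+(n)$ for some $n\in\{2m-1,2m,2m+1\}$. Let $\mathcal D$ be the set of $z\in\bigcup_{m\ge m_0}J_-(m)$ for which $z'$ avoids the gaps. For $z\in\mathcal D$, Lemma 1 applies to a left excursion and then a right excursion. This round sends $z$ to $Tz=S(n)-z'$, that is,

$$Tz=z-\delta_m+\begin{cases}q(2m)+q(2m+1),&n=2m+1\quad\text{(up)},\\ 0,&n=2m\quad\text{(level)},\\ -q(2m)-q(2m-1),&n=2m-1\quad\text{(down)}.\end{cases} \tag{9}$$

**Climbing is permanent.** The up case occurs exactly when $z'\ge G(2m)+2m+1$. Equivalently, $z\in U_m=[\alpha_m,\beta_m]$, where

$$\alpha_m=G_-(m-1)+m,\qquad\beta_m=G(2m-1)+\delta_m-2m-1.$$

Its length is asymptotic to $q(2m)/2$. It is therefore an initial segment of $J_-(m)$, whose length is $2q(2m)-1$. Equation (9) gives

$$T\alpha_m-\alpha_{m+1}=q(2m+1)-q(2m)-\delta_m-1,\qquad\beta_{m+1}-T\beta_m=\delta_{m+1}-2. \tag{10}$$

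Both margins are asymptotic to $q'(2m)/2$ and hence positive. Since $T$ is a translation on $U_m$, we obtain $T(U_m)\subset U_{m+1}$.

An orbit that enters $U=\bigcup_{m\ge m_0}U_m$ thus makes excursions of depths $m,\ 2m+1,\ m+1,\ 2m+3,\ldots$ forever. Round $m$ lasts $6m+2$ steps, so $t\sim3m^2$ during that round. Its largest loss is $((2m+1)\eta c)^p/p$, which proves (2).

The positions in an excursion of depth $n$ sum to $\pm n^2\eta c$. Round $m$ therefore contributes $((2m+1)^2-m^2)\eta c$, and a partial round contributes $O(m^2)$. Hence $\sum_{s<t}x_s\sim\eta c\,m^3$, which proves the statement about averages.

**Every orbit reaches an exit quickly.** Start from $z\le Z$, and stop when the orbit first enters $U$ or leaves $\mathcal D$. Until then it decreases, so it stays in $[0,Z]$ and has $m=O(Z^{1/p})$.

A down round reduces $z$ by at least $q(2m)$, which is at least a constant multiple of $z^{1-1/p}$. It therefore reduces $z^{1/p}$ by at least a positive constant. There are $O(Z^{1/p})$ down rounds.

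A level round starts above $\beta_m$ and subtracts $\delta_m<\beta_m-\alpha_m$. It remains in $J_-(m)$ and increases $z'$, so it cannot be followed by a down round. All level rounds consequently occur in one interval $J_-(m)$. Their number is at most $1+2q(2m)/\delta_m=O(m)$.

The orbit therefore stops within $N=O(Z^{1/p})$ rounds.

**Few orbits miss the climbing set.** Let $Y=[0,Z]\setminus\mathcal D$. Apart from a fixed bounded interval, $Y$ contains length at most 6 for each $m$: one left gap and the reflections of two right gaps. Thus $|Y|=O(Z^{1/p})$.

By (5), each of the two reflections that make up $T$ maps its pieces isometrically onto intervals with disjoint interiors. Hence $|T^{-1}H|\le|H|$ for every measurable set $H$. Every $z\le Z$ whose $T$-orbit never enters $U$ belongs to $\bigcup_{k=0}^NT^{-k}Y$. This set has measure at most $(N+1)|Y|=O(Z^{2/p})$. Taking $z=A/c$ completes the proof. □

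## B AN OPEN SET OF DIVERGENT ORBITS

Write $x_0=\theta\eta c$, $\rho=\exp(\eta c)$, and $C=\rho/(2c(\rho-1))$. Summing geometric series gives, uniformly for $\theta\in[0,1/2]$,

$$G_\pm(n)=C\rho^{n\pm\theta}+O(1),\qquad S_\pm(n)=C(1+\rho^{-1})\rho^{n\pm\theta}+O(1).$$

Let $\zeta_\pm(\theta)$ solve

$$\zeta_-+\rho^{2\theta}\zeta_+=1+\rho^{-1},\qquad\zeta_++\rho^{1-2\theta}\zeta_-=1+\rho^{-1}.$$

The determinant is $1-\rho\ne0$. At $\theta=1/4$, both coordinates equal $(1+\rho^{-1})/(1+\rho^{1/2})$, which lies in $(\rho^{-1},1)$. By continuity, both lie in $(\rho^{-1},1)$ throughout a compact interval $I\subset(0,1/2)$ centered at $1/4$.

Put $z_n^\pm=\zeta_\pm C\rho^{n\pm\theta}$. There are constants $b,K>0$ such that, for all large $n$ and all $\theta\in I$, the point $z_n^\pm$ lies in $J_\pm(n)$ at distance at least $b\rho^n$ from its endpoints, and

$$|S_-(n)-z_n^--z_n^+|\le K,\qquad|S_+(n)-z_n^+-z_{n+1}^-|\le K.$$

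Choose $m$ large, and suppose $|A/c-z_m^-|<1$. Compare the orbit with the sequence $z_m^-,z_m^+,z_{m+1}^-,\ldots$ Each reflection increases the error by at most $K$. At depth $n\ge m$, the error is therefore at most $1+2K(n-m+1)<b\rho^n$. By induction, Lemma 1 applies to every excursion, and the depths tend to infinity. The conditions $\theta\in\operatorname{int}I$ and $|A/c-z_m^-(\theta)|<1$ define a nonempty open set. □

## C PROOF OF THE SHARP THRESHOLD

Normalize $f_\star=0$, and put $\Lambda=\log(1/\eta)$ and $\sigma=\varepsilon/4$. All asymptotic terms refer to $\eta\to0$ and depend only on $\varepsilon,L_0,L_1,c$.

**Smoothness.** Write $\ell(x)=L_0+L_1\|\nabla f(x)\|$ and $\phi(s)=\mathrm e^s-1-s\le s^2\mathrm e^s/2$. Lemma 2.5 of Vankov et al. (2024) states that every $(L_0,L_1)$-smooth function satisfies

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\ell(x)\,\phi(L_1\|y-x\|)/L_1^2. \tag{11}$$

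Take a step of length $1/L_1$ against the gradient and use $f(y)\ge0$. This gives

$$(3-\mathrm e)\|\nabla f(x)\|\le L_1f(x)+(\mathrm e-2)L_0/L_1,$$

so $\ell(x)=O(1+f(x))$.

**The basic energy.** We repeat the cancellation of Anonymous (2026). Clipping gives

$$\langle u_t,e_{t+1}\rangle=c\|e_{t+1}\|,\qquad\langle u_t,d_t\rangle=c\|d_t\|,\qquad\langle u_t,e_t\rangle\le c\|e_t\|.$$

Since $e_{t+1}-e_t=g_t-u_t-d_t$, these relations and (11) imply

$$\mathcal V_{t+1}-\mathcal V_t\le D_t-\eta\|u_t\|^2-\eta c\|d_t\|,\qquad D_t:=\tfrac12\mathrm e^{L_1\eta c}\,\ell(x_t)\,\eta^2\|u_t\|^2. \tag{12}$$

**Bounding curvature by displacement.** Define the Moreau envelope

$$M(x)=\min_y\big\{f(y)/\eta+\|x-y\|^2/2\big\},$$

with minimizer $\hat x$, and let $w(x)=x-\hat x=\nabla f(\hat x)/\eta$. For convex $f$, it is standard that $\nabla M=w$ and that $w$ is 1-Lipschitz. The definition gives $\|w\|^2/2\le M\le f/\eta$ and $f(\hat x)\le f(x)$. Whenever $f(x)\le E_\eta$, it follows that

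$$\|w(x)\|\le\frac{2\sqrt\Lambda}{\eta L_1},\qquad\ell(\hat x)\le L_0+2\sqrt\Lambda. \tag{13}$$

Let $g=\nabla f(x)$. Convexity gives $\langle g,w\rangle\ge f(x)-f(\hat x)\ge0$. For $g\ne0$ and $r>0$, put $y=\hat x+rg/\|g\|$. This supporting-hyperplane comparison is modeled on the analysis of normalized gradient descent (Nesterov, 2018, Lemma 3.2.1). Convexity at $x$ and (11) at $\hat x$ give

$$f(x)+r\|g\|-\langle g,w\rangle\le f(y)\le f(\hat x)+r\|\nabla f(\hat x)\|+\frac{\ell(\hat x)\phi(L_1r)}{L_1^2}\le f(x)+\frac{\ell(\hat x)\mathrm e^{L_1r}}{L_1^2}.$$

Choose $r=(1-\sigma)\Lambda/L_1$, so that $\mathrm e^{L_1r}=\eta^{\sigma-1}$. With (13), we obtain

$$\eta\,\ell(x)\le\frac{\eta L_1}{r}\langle g,w\rangle+o(1)\qquad\text{whenever }f(x)\le E_\eta.$$

This also holds when $g=0$. Write $w_t=w(x_t)$. Using $\|u_t\|\le c$ and $\langle g_t,w_t\rangle\ge0$, we conclude that $f(x_t)\le E_\eta$ implies

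$$D_t\le\kappa\langle g_t,w_t\rangle+o(1)\,\eta\|u_t\|^2,\qquad\kappa:=\frac{\mathrm e^{L_1\eta c}\,\eta c^2}{(1-\sigma)E_\eta}=O(\eta^2/\Lambda). \tag{14}$$

**The corrected energy.** Set

$$W_t=M(x_t)/\eta-\langle e_t,w_t\rangle,\qquad\Phi_t=\mathcal V_t+\kappa W_t.$$

Because $w$ is 1-Lipschitz,

$$\begin{aligned}W_{t+1}-W_t&\le-\langle w_t,u_t\rangle+\tfrac\eta2\|u_t\|^2-\langle e_{t+1}-e_t,w_t\rangle+\eta\|u_t\|\|e_{t+1}\|\\ &=-\langle g_t,w_t\rangle+\langle d_t,w_t\rangle+\eta\|u_t\|^2\left(\tfrac12+\|e_{t+1}\|/c\right).\end{aligned} \tag{15}$$

The equality uses the fact that $e_{t+1}\ne0$ forces $\|u_t\|=c$.

By (13), (14), and $0\le M\le f/\eta$, there is $\nu=O(\Lambda^{-1/2})$ such that

$$\kappa\|w_t\|\le\nu\eta c,\qquad|\Phi_t-\mathcal V_t|\le\nu\mathcal V_t\qquad\text{whenever }f(x_t)\le E_\eta. \tag{16}$$

Add $\kappa$ times (15) to (12), and apply (14). The terms $\langle g_t,w_t\rangle$ cancel. By (16), the terms involving $d_t$ have nonpositive sum for small $\eta$. Since $\eta c\|e_{t+1}\|\le\mathcal V_{t+1}$, we obtain, whenever $f(x_t)\le E_\eta$,

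$$\Phi_{t+1}-\Phi_t\le-\eta\|u_t\|^2\left(1-o(1)-\frac{\mathrm e^{L_1\eta c}\,\mathcal V_{t+1}}{(1-\sigma)E_\eta}\right). \tag{17}$$

**Proof of part (a).** We show by induction that $\Phi_t\le\Phi_0$ and $\mathcal V_t\le(1+\sigma)\mathcal V_0$. These hold at $t=0$. If they hold at time $t$, then

$$\mathcal V_t\le(1+\sigma)(1-4\sigma)E_\eta\le(1-3\sigma)E_\eta.$$

The bound $\ell=O(1+f)$ gives $D_t=O(\eta^2E_\eta)$. For small $\eta$, (12) therefore implies $\mathcal V_{t+1}\le(1-2\sigma)E_\eta$. The bracket in (17) is then at least $\sigma/(1-\sigma)-o(1)\ge\sigma$, so

$$\Phi_{t+1}\le\Phi_t-\sigma\eta\|u_t\|^2.$$

Applying (16) at times $0$ and $t+1$ gives $\mathcal V_{t+1}\le\frac{1+\nu}{1-\nu}\mathcal V_0\le(1+\sigma)\mathcal V_0$. This closes the induction.

Since $\Phi_t\ge0$ and $\Phi_0\le2\mathcal V_0$, summation proves (8). In particular $u_t\to0$. Eventually $\|u_t\|<c$, which forces $e_{t+1}=0$. For all large $t$, we therefore have $\nabla f(x_t)=u_t\to0$.

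**Proof of part (b).** The objective belongs to $\mathcal F$ because $\cosh s\le1+|\sinh s|$. Let $s>0$ solve $\sinh(s)/s=2/(\eta L_0)$. Then $s\sim\Lambda$. Let $n$ be the least integer with $L_1n\eta c>s$. Since $\sinh(s)/s$ is increasing, $\eta f'(n\eta c)>2n\eta c$, and $P_n$ has positive length. Monotonicity of $f'$ gives

$$\eta c^2G(n)\le f((n+1)\eta c)\le\frac{L_0}{L_1^2}\cosh(s+2L_1\eta c)\sim\frac{2s}{\eta L_1^2}\sim E_\eta.$$

Thus $cG(n)\le(1+o(1))A_\eta$. By Theorem 2(a), every $A\in cP_n$ produces a permanent cycle for every $B\ge cG(n)$. Finally, $\mathcal V_1\le f(\eta c)+\eta cA\le(1+o(1))E_\eta$. □
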